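\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{setting}{Setting}[section]
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
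\newcommand{\men}{m_{\mathrm{en}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Recovering Latent Instruments under Nonparametric Mixing\\ from Two Environments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confounded genetic instrument may contain a valid component whose distribution is the same in every population. Huang, Robinson and Locatello (2026) recover this component under full-rank polynomial mixing, and under general mixing by assuming that every smooth invariant statistic ignores the confounded component. We show that this assumption fails whenever the valid component has a regular density, and we prove an identification theorem that does not need it. For almost every pair of latent distributions of a given finite smoothness, two environments identify the valid component, simultaneously for all sufficiently smooth mixings and encoders with polynomially bounded derivatives. The mixing may also be any neural network. A gap between the smoothness of the maps and that of the densities is necessary in the nonparametric case. We further identify the confounded component, prove H\"older stability, and obtain polynomial rates for the learned instrument and the causal effect.
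\end{abstract}

\section{Introduction}

Mendelian Randomization (MR) estimates the effect of an exposure on an outcome by using genetic variants as instruments. Ancestry can influence both the variants and the outcome, and the resulting estimates are then biased \citep{sanderson}. Data from several populations offer a possible remedy, because the part of the genotype that reflects ancestry changes from one population to another.

\citet{hrl} make this idea precise. They write the observed instrument as $Z=f(W,V)$, where $W$ is a valid instrument with a common law in all environments and $V$ is an independent, confounded component whose law shifts. They then look for an encoding of $Z$ whose law does not shift. Their main identification result, that this encoding is a function of $W$ alone, comes in two forms. Their Theorem~3.1 takes $f$ to be a polynomial of known degree $L$ with a coefficient matrix of full column rank. For $W\in\R^p$ and $V\in\R^q$, this requires $\dim Z\ge\binom{L+p+q}{L}$ and makes $(W,V)$ a linear function of $Z$. Their Theorem~3.2 allows any diffeomorphism, but it assumes that smooth functions with invariant law do not depend on $V$, which is essentially the desired conclusion.

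This leaves open whether invariance across finitely many environments identifies $W$ in a nonparametric model. We show that it typically does, that two environments are enough in every dimension, and that the answer depends on the smoothness of the mixing relative to that of the latent densities.

\subsection{Contributions and Overview}

Our main result is Theorem~\ref{thm:main}. Start from latent laws with positive densities, for instance Gaussians, and multiply the densities by arbitrarily small random perturbations of smoothness $r$. Let
\[
s>2(p+q)(2r+p+q+1).
\]
Then, with probability one, \emph{every} $C^s$ function of $(W,V)$ with polynomially bounded derivatives that has the same law in two environments is a function of $W$ alone. The property assumed in Theorem~3.2 of \citet{hrl} thus becomes a theorem for this class. It needs no modular shifts, no independence among the coordinates of $W$ or of $V$, and no change of support. For $s<r$ the conclusion can fail for every perturbation and any finite number of environments (Proposition~\ref{prop:lower}), so the required smoothness must grow linearly in $r$.

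Section~\ref{sec:setup} gives this obstruction and the model. Section~\ref{sec:id} proves identification of $W$ for polynomial maps without any degree or rank condition, for neural networks of any size, and for smooth maps. It also shows that an independence constraint generically identifies $V$, which \citet{hrl} obtain only in their polynomial model. All nonpolynomial results follow from a stability estimate (Theorem~\ref{thm:stable}), which also gives finite-sample rates. Section~\ref{sec:use} transfers the results to the causal effect. All proofs are in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

\subsection{Other Related Works}

\textbf{Identification by Invariance.}
Invariance-constrained autoencoders were analysed by \citet{ahuja}. Their Theorem~5 is a close precedent for our approach. It uses random domains with different supports to exclude a finitely parametrised family of spurious maps, with a number of domains that grows with the covering number of the family. \citet{kong}, \citet{shrestha} and \citet{timilsina26} identify an invariant block under general mixing through a \emph{domain variability} condition, which cannot hold for finitely many atomless laws (Remark~\ref{rem:vacuous}). \citet{timilsina24} and \citet{gu} treat linear mixing.

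\textbf{Few Environments and Contrasts in Regularity.}
\citet{montagna} identify triangular mixings of independent sources from three environments, and \citet{lee} give finite-sample guarantees with logarithmically many interventional environments. The idea that a mismatch in regularity between the mixing and the latent law can yield identifiability is not ours. \citet{kivva} pair piecewise affine maps with Gaussian mixtures, and \citet{manring} pair real analytic maps with independent sources whose densities have kinks. Both match the full joint distribution through an invertible map. We only match the laws of scalar statistics, so the change-of-variables formula is not available.

\textbf{Genericity Arguments.}
Our notion of ``almost every'' follows the theory of prevalence \citep{hsy}. The dimension count for polynomials is modelled on \citet{syc}, and the use of covering numbers and the Borel--Cantelli lemma to obtain a H\"older estimate is modelled on \citet{hk}. We also borrow the device of averaging a fractional negative power over a random diagonal from \citet{am}. The new ingredient is an exponentially small bound on the probability that a given function is nearly invariant (Lemma~\ref{lem:smallball}).

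\section{Motivation and Problem Setup}\label{sec:setup}

\begin{notation}
Throughout, $p,q\ge1$, the sets $\cW\subseteq\R^p$ and $\cV\subseteq\R^q$ are nonempty, open and convex, and $\cU=\cW\times\cV$. We write $[K]=\{1,\dots,K\}$, $|x|$ for the maximum norm, $x^{:k}$ and $x^{k:}$ for the first $k$ and the remaining coordinates, and $\nu(g)=\int g\,d\nu$. Positive constants $c,C$ may change from line to line.
\end{notation}

\subsection{Existing Issues with Invariance Constraints}

An encoder that is allowed to be as rough as the density of $W$ can be exactly invariant and still be confounded. The construction uses conditional distribution functions, as do the classical counterexamples of \citet{hp}.

\begin{proposition}[Invariant but confounded representations]\label{prop:lower}
Let $W\sim\mu$ on $\cW$ be independent of $V^{(k)}\sim\nu_k$ on $\cV$, where $k\in[K]$ and the $\nu_k$ are arbitrary. Suppose $\mu$ has a density that is positive and $C^s$ on some nonempty open set, with $1\le s\le\infty$. If $p=s=1$, continuity of the density there suffices in place of $C^1$.

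Then there are a $C^s$ diffeomorphism $T(w,v)=(\hat w(w,v),v)$ of $\cU$, equal to the identity outside a compact set, a nonzero $g\in C_c^\infty(\cV)$, and $c>0$ with the following properties. The map $\hat w$ depends on $v$, and for every $k$ the variable $\widehat W^{(k)}=\hat w(W,V^{(k)})$ has law $\mu$. If $W$ is integrable, then also
\[
\E[g(V^{(k)})]=0,\qquad \E[\widehat W_1^{(k)}g(V^{(k)})]=-c\,\E[g(V^{(k)})^2].
\]
\end{proposition}

If $g(V)$ is the error term of the outcome and $V$ has full support, then $W$ satisfies the instrumental moment restriction and $\widehat W$ violates it.

\begin{remark}\label{rem:vacuous}
Assumption~3.4(ii) of \citet{hrl} asks that every $C^1$ function with invariant law have zero derivative in the shifted coordinates of $V$. Apply Proposition~\ref{prop:lower} to a single coordinate of $W$. It shows that the assumption fails as soon as that coordinate has a density that is continuous and positive on some interval.

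The domain variability condition \citep[e.g.,][Assumption~3.3]{timilsina26} asks that every non-null set not of the form $B\times\cV$ have different probabilities in some two domains. For finitely many atomless $\nu_k$, Lyapunov's convexity theorem gives a set $A$ with $\nu_k(A)=1/2$ for all $k$, and $\cW\times A$ violates the condition.
\end{remark}

\subsection{Problem Setup}

We use the latent model of \citet[Setting~2.1]{hrl} with two environments. Any further environments can be ignored.

\begin{setting}\label{set:main}
In environment $k\in\{1,2\}$ we observe $Z^{(k)}=f(W^{(k)},V^{(k)})$, where $(W^{(k)},V^{(k)})\sim P_k=\mu\otimes\nu_k$ on $\cU$. The law $\nu_1$ is fixed. The laws $\mu$ and $\nu_2$ are perturbations, in the sense of Definition~\ref{def:generic}, of fixed \emph{baseline} laws $\mu_0$ on $\cW$ and $\nu_0$ on $\cV$ whose Lebesgue densities are locally bounded away from zero. The laws $\mu_0,\nu_0,\nu_1$ have finite moments of all orders.
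\end{setting}

Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$. For a dyadic cube $I=2^{-j}(k+(0,1)^n)$ of level $j\ge1$, where $k\in\mathbb Z^n$, put $\chi_I(x)=\prod_i\chi(2^jx_i-k_i)$.

\begin{definition}[Almost every pair of latent laws]\label{def:generic}
Fix amplitudes $\lambda_j>0$ with $\sum_{j\ge1}\lambda_j\le1$. Let $a_I,b_J$ be independent and uniform on $[0,1]$, indexed by the dyadic cubes $I\subset\R^p$ and $J\subset\R^q$. Set
\[
\xi=\sum_{j\ge1}\lambda_j\sum_{I\text{ of level }j}a_I\chi_I,\qquad
\zeta=\sum_{j\ge1}\lambda_j\sum_{J\text{ of level }j}b_J\chi_J,
\]
\[
d\mu=\frac{(1+\xi)\,d\mu_0}{\mu_0(1+\xi)},\qquad d\nu_2=\frac{(1+\zeta)\,d\nu_0}{\nu_0(1+\zeta)}.
\]
A statement holds for \emph{almost every} $(\mu,\nu_2)$ if it holds with probability one over the coefficients. The perturbation has \emph{order $r>0$} if $\lambda_j=\varepsilon2^{-jr}$, and \emph{infinite order} if $\lambda_j=\varepsilon2^{-j^2}$, for some $\varepsilon>0$.
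\end{definition}

\begin{remark}
Cubes of one level are disjoint, so $0\le\xi,\zeta\le1$. At order $r$, the derivatives of $\xi$ and $\zeta$ of each order less than $r$ are continuous and uniformly $O(\varepsilon)$. At infinite order, $\xi$ and $\zeta$ are $C^\infty$. Our results hold however small $\varepsilon$ is. We allow $\nu_0=\nu_1$, in which case the perturbation is the only difference between the environments. Corollary~\ref{cor:baire} gives a version that does not refer to this particular series.
\end{remark}

\section{Identifying Latent Components from Two Environments}\label{sec:id}

For a measurable $h:\cU\to\R$, define the invariance defect
\[
\Delta(h)=\sup_{\varphi\in\mathrm{BL}}|P_1(\varphi\circ h)-P_2(\varphi\circ h)|,
\]
where $\mathrm{BL}$ is the set of $1$-Lipschitz functions $\R\to[-1,1]$. We call $h$ \emph{invariant} if $\Delta(h)=0$, that is, if its law is the same in both environments. Given an encoder $\men$, write
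\[
T=\men\circ f,\qquad \widehat W=\men(Z)^{:\hat p},\qquad \widehat V=\men(Z)^{\hat p:}.
\]
The only constraint we use to identify $W$ is
\begin{equation}\label{eq:inv}
T_1,\dots,T_{\hat p}\text{ are invariant.}
\end{equation}
This is weaker than invariance of the joint law of $\widehat W$.

\subsection{Identifying $W$ from Invariant Marginals}

For polynomial maps, only the shift has to be generic. The law of $W$ can be left as it is, and may for example be Gaussian.

\begin{theorem}[Identification of $W$ under arbitrary polynomial maps]\label{thm:poly}
Consider Setting~\ref{set:main} with $\cU=\R^{p+q}$ and any amplitudes, but keep $\mu=\mu_0$ unperturbed. For almost every $\nu_2$, every invariant polynomial is a function of $w$ alone. Hence, for all polynomial mixings and encoders of any degrees and dimensions, \eqref{eq:inv} implies $\widehat W=\psi(W)$ for a polynomial $\psi$.
\end{theorem}

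In the model of \citet[Theorem~3.1]{hrl} the map $T$ is affine \citep[Theorem~1]{ahuja}, so that model needs only the case of degree one. Theorem~\ref{thm:poly} also covers, say, $f(w,v)=(w+v^3,\,v+(w+v^3)^2)$, which has a polynomial inverse and two outputs. The full-rank condition would require $28$ outputs at this degree.

To go beyond polynomials, we measure the size of a function class against the fixed law $P_0=\mu_0\otimes\frac12(\nu_0+\nu_1)$.

\begin{definition}[Entropy exponent and windows]\label{def:entropy}
Let $\cF$ be a class of real functions on $\cU$ with a common Lipschitz constant on each compact set. Let $N(\cF,\delta)$ be the least size of a partition of $\cF$ in which every part $\cG$ satisfies $P_0(e_\cG)\le\delta$, where
\[
e_\cG(u)=\min\Big\{1,\sup_{h,h'\in\cG}|h(u)-h'(u)|\Big\}.
\]
The class has \emph{exponent} $\gamma>0$ if $\log N(\cF,\delta)\le C\delta^{-\gamma}$ for $0<\delta\le1$. It is \emph{parametric} if $\log N(\cF,\delta)\le C\log(2/\delta)$.

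A \emph{window} is a bounded open box $Q\times R\subseteq\cU$ on which the baseline densities are bounded away from zero and $\cF$ has a common Lipschitz constant. On a window, the dependence of $h$ on $v$ is measured by
\[
\osc(h)=\sup\{|h(w,v)-h(w,v')|:w\in Q,\ v,v'\in R\}.
\]
\end{definition}

\begin{theorem}[Identification and stability for classes of small entropy]\label{thm:stable}
Consider Setting~\ref{set:main} with a perturbation of order $r$, and put $\beta=2r+p+q+1$. Let $\cF$ have exponent $\gamma<1/(2\beta)$.
\begin{enumerate}[label=(\roman*)]
\item For almost every $(\mu,\nu_2)$, every invariant $h\in\cF$ is a function of $w$ alone.
\item Fix a window and $0<\alpha<\dfrac{1-2\beta\gamma}{(p+1)\beta}$. For almost every $(\mu,\nu_2)$ there is $C<\infty$ such that
\[
\osc(h)\le C\,\Delta(h)^\alpha\qquad\text{for all }h\in\cF.
\]
\end{enumerate}
If $\cF$ is parametric, (i) also holds for perturbations of infinite order.
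\end{theorem}

The reason is that equality of two laws imposes many scalar equations. If $h$ depends on $v$, we find about $2^{j/2}$ of them that are controlled by separate coefficients of level $j$. The probability that they all nearly hold is exponentially small in their number, which outweighs the covering number of $\cF$. The main difficulty is that the independence of $W$ and $V$ must be preserved, so the equations are bilinear in the coefficients.

We apply the theorem to two classes. Let $\cT^s$ consist of the $C^s$ functions on $\cU$ whose derivatives of orders $0,\dots,s$ grow at most polynomially. Let $\cN$ consist of the functions computed by feedforward networks of any width and depth, with activations from a fixed countable set of Lipschitz functions such as ReLU, tanh and softplus.

\begin{theorem}[Identification of $W$ under nonparametric mixing]\label{thm:main}
Consider Setting~\ref{set:main} in either of the following cases:
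\begin{enumerate}[label=(\alph*)]
\item $\cC=\cT^s$, the perturbation has order $r$, and $s$ is an integer with $s>2(p+q)(2r+p+q+1)$;
\item $\cC=\cN$, and the perturbation has any finite or infinite order.
\end{enumerate}
For almost every $(\mu,\nu_2)$, the following hold simultaneously for all $\hat p$ and all pairs $(f,\men)$ such that $T=\men\circ f$ has coordinates in $\cC$ and satisfies \eqref{eq:inv}.
\begin{enumerate}[label=(\roman*)]
\item There is a map $\psi$ with $T(w,v)^{:\hat p}=\psi(w)$ on $\cU$. Thus $\widehat W=\psi(W)$.
\item If $T$ is a $C^1$ diffeomorphism onto a convex open subset of $\R^{p+q}$, then $\hat p\le p$ and $\psi$ is a submersion. If moreover $\hat p=p$, then $\psi$ is a diffeomorphism onto its image, so $\sigma(\widehat W)=\sigma(W)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The regularity condition on $T$ holds if $f$ and $\men$ are both $C^s$ with polynomially bounded derivatives, or are both networks. The encoder $f^{-1}$ gives $T=\mathrm{id}$ and meets every hypothesis with $\hat p=p$. Hence $p$ is identified as the largest feasible $\hat p$ in (ii). Part (i) needs neither invertibility nor a decoder.
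\end{remark}

\begin{remark}[Necessity of the hypotheses]
With one environment, invariance is no constraint. If $\mu_0$ has a $C^\infty$ density, Proposition~\ref{prop:lower} shows that (i) fails for $\cT^s$, for every perturbation of order $r$, whenever $1\le s<r$. It also shows that (i) fails for every $s$ at the unperturbed law $\mu=\mu_0$, whatever the laws of $V$. So neither the smoothness gap nor the genericity of $\mu$ can be dropped in case (a).
\end{remark}

The identifying laws are also typical in the topological sense. Let $C_b^k$ be the Banach space of functions with bounded continuous derivatives up to order $k$.

\begin{corollary}[Baire-generic identification]\label{cor:baire}
Let $k\ge0$ and $s>2(p+q)(2k+p+q+1)$ be integers. For all $(x,y)$ in a dense $G_\delta$ subset of $C_b^k(\cW)\times C_b^k(\cV)$, the conclusions of Theorem~\ref{thm:main} hold with $\cC=\cT^s$, $d\mu\propto e^x d\mu_0$ and $d\nu_2\propto e^y d\nu_0$.
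\end{corollary}

\subsection{Identifying $V$ from Independence}

Under general mixing, independence of $\widehat W$ and $\widehat V$ need not identify $V$: a standard Gaussian $V$ can be rotated by an angle that depends on $W$ \citep[Example~C.4]{hrl}. This turns out to be exceptional.

\begin{corollary}[Identification of $W$ and $V$]\label{cor:V}
In either case of Theorem~\ref{thm:main}, the following holds for almost every $(\mu,\nu_2)$. If $T$ is as in part (ii) with $\hat p=p$, and $\widehat W$ is independent of $\widehat V$ in environment $2$, then $T(w,v)=(\psi(w),\tilde\psi(v))$, where $\psi$ and $\tilde\psi$ are diffeomorphisms onto their images.
\end{corollary}

\subsection{Identification from Finite Samples}

Given $n$ independent observations of $Z$ from each environment, let $\widehat\Delta(h)$ be $\Delta(h)$ with empirical laws in place of $P_1$ and $P_2$. The loss $\eta_n=\max_{i\le\hat p}\widehat\Delta(T_i)$ can be computed from the encoder outputs. The next result applies to any fitted encoder, whether or not it minimises this loss.

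\begin{corollary}[Rate of recovery]\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:stable}(ii), suppose that the window is all of $\cU$ and that $\cF$ is uniformly bounded. For almost every $(\mu,\nu_2)$, any data-dependent encoder with $T_1,\dots,T_{\hat p}\in\cF$ satisfies
\[
\max_{i\le\hat p}\osc(T_i)=O_P\big((\eta_n+n^{-1/2})^\alpha\big).
\]
\end{corollary}

For example, $\cF$ can be a ball of $C^s$ on a cube, with $s$ as in Theorem~\ref{thm:main}(a).

\section{Using the Learned Instrument}\label{sec:use}

Fix one of the environments. Suppose the exposure $D\in\R^d$ and the outcome $Y$ are square integrable and satisfy
\begin{equation}\label{eq:outcome}
Y=D^\top\theta_0+\cE,\qquad \E[\cE]=0,\qquad W\text{ independent of }\cE.
\end{equation}
The error $\cE$ may depend on $V$ and on hidden confounders, as in the partially linear model of \citet{hrl}. A nonlinear $\psi$ need not preserve the linear rank condition, but a nonparametric first stage removes this difficulty.

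\begin{corollary}[Identification and estimation of the causal effect]\label{cor:iv}
Assume \eqref{eq:outcome}.
\begin{enumerate}[label=(\roman*)]
\item Let $\widehat W$ be as in Theorem~\ref{thm:main}(ii) with $\hat p=p$, and put $\widetilde D=\E[D\mid\widehat W]-\E[D]$. If $\Cov(\E[D\mid W])$ is nonsingular, then $\theta_0=\E[\widetilde DD^\top]^{-1}\E[\widetilde DY]$.
\item Fit an encoder as in Corollary~\ref{cor:rate}, with $\hat p$ fixed. On an independent sample of size $n$, form
\[
\widehat\Gamma=\frac1n\sum_i\widehat W_iD_i^\top,\qquad \hat\theta=\widehat\Gamma^+\frac1n\sum_i\widehat W_iY_i,
\]
where $\widehat\Gamma^+$ is the pseudoinverse. If $\widehat\Gamma$ has rank $d$ with probability tending to one and $\|\widehat\Gamma^+\|=O_P(1)$, then $|\hat\theta-\theta_0|=O_P\big((\eta_n+n^{-1/2})^\alpha\big)$.
\end{enumerate}
\end{corollary}

The condition in (i) holds whenever the centred oracle instrument $W$ satisfies the usual rank condition. The condition in (ii) says that the learned instrument is not weak, and it concerns an observable matrix.

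\section{Discussion}

Invariance does not identify a latent instrument among all diffeomorphisms. It does identify it, from two environments and for almost all latent laws, among maps that are sufficiently smoother than the latent densities. The same argument identifies the confounded component and controls the error caused by approximate invariance.

\textbf{Limitations and Future Work.}
Our positive results are generic and do not certify a prescribed pair of laws. For that purpose, explicit conditions such as Assumption~3.2 of \citet{hrl} remain useful in the full-rank polynomial model. We locate the critical smoothness only between $r$ and about $2(p+q)(2r+p+q+1)$. The exponent $\alpha$ is small and we do not claim that it is optimal, and the constant in the stability bound depends on the latent laws. Finally, the argument uses the whole marginal law of each encoder output, so it does not cover losses that match only a fixed number of moments.

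\appendix

\section{Additional Theoretical Results}\label{app:lemmas}

We treat the normalising constant of $\nu_2$ as a free parameter. For $t\in[1,2]$, put
\[
\sigma_t=(1+\xi)\mu_0\otimes\big[(1+\zeta)\nu_0-t\nu_1\big],\qquad
\Delta_t(h)=\sup_{\varphi\in\mathrm{BL}}|\sigma_t(\varphi\circ h)|.
\]
At $t_*=\nu_0(1+\zeta)\in[1,2]$ we have $\sigma_{t_*}=\mu_0(1+\xi)\,t_*\,(P_2-P_1)$. Also $|\sigma_t|\le8P_0$ and $|\varphi\circ h-\varphi\circ h'|\le2\min\{1,|h-h'|\}$. Therefore
\begin{equation}\label{eq:compare}
\Delta_{t_*}(h)\le4\Delta(h),\qquad
|\Delta_t(h)-\Delta_{t'}(h')|\le16P_0\big(\min\{1,|h-h'|\}\big)+2|t-t'|.
\end{equation}

\begin{lemma}[Near invariance is exponentially unlikely]\label{lem:smallball}
Let $Q\times R\subseteq\cU$ be a bounded open box on which the baseline densities are bounded away from zero, and let $L\ge1$. There are $c_0,c_1\in(0,1)$, depending only on the box, the density bounds, $L$ and $\chi$, with the following property.

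Let $h:\cU\to\R$ be measurable and $L$-Lipschitz on $Q\times R$, with $\osc(h)>\omega$ for some $\omega\in(0,1]$. Let $j,M\ge1$ be integers with $2^{-j}\le c_0\,\omega^{p+1}M^{-2}$. Then for every $t\in[1,2]$,
\[
\bbP\big(\Delta_t(h)\le\delta_j\big)\le e^{-M},\qquad\text{where }\ \delta_j=c_1\lambda_j^2\,2^{-j(p+q+1)}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: cubes and levels.}
Put $\tau=2L2^{-j}$. For $c_0$ small, $\tau\le1$ and every side of the box has length at least $4\cdot2^{-j}$. Each $w\in Q$ then has a dyadic cube $I(w)\subseteq Q$ of level $j$ all of whose points lie within $2\cdot2^{-j}$ of $w$. Define $J(v)\subseteq R$ in the same way. On $I(w)\times J(v)$, the function $h$ differs from $h(w,v)$ by at most $\tau$.

Choose $w_0\in Q$ and $v',v''\in R$ with $h(w_0,v'')-h(w_0,v')>\omega$. Set
\[
B=\{w\in Q:|w-w_0|<\omega/(4L)\},\qquad \Lambda=h(w_0,v')+[\omega/4,3\omega/4].
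\]
Then $\vol(B)\ge c\omega^p$. For $w\in B$ and $y\in\Lambda$ we have $h(w,v')<y<h(w,v'')$. Let $v(w,y)$ be the first point of the segment from $v'$ to $v''$ at which $h(w,\cdot)=y$. This is a measurable function of $(w,y)$.

Let $\rho_0>0$ be the lower bound for the density of $\mu_0$ on $Q$, and put
\[
n=\Big\lfloor\frac{\omega}{40\tau}\Big\rfloor,\qquad \kappa=\frac{\rho_0\vol(B)}{8M}.
\]
We have $c\omega^p/M\le\kappa\le1/(8M)$ and $\omega/(40\tau)\ge M^2\omega^{-p}/(80Lc_0)$. So, for $c_0$ small,
\begin{equation}\label{eq:n}
n\ge16M/\kappa\ge128M^2,\qquad\text{and hence}\qquad \kappa\ge16M/n\ge2^{-j}.
\end{equation}
Fix $2n$ points of $\Lambda$ with spacing $10\tau$, and call them \emph{values}. A value $y$ is \emph{heavy} if some $v\in R$ satisfies
\begin{equation}\label{eq:heavy}
\vol\{w\in B:|h(w,v)-y|\le3\tau\}\ge\vol(B)/(8M),
\end{equation}
and \emph{light} otherwise. At least $n$ values are heavy, or at least $n$ are light.

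In each case we find $(1/\tau)$-Lipschitz functions $\varphi_i:\R\to[0,1]$ such that $X_i=\sigma_t(\varphi_i\circ h)$ satisfy
\begin{equation}\label{eq:goal}
\bbP\big(\max_i|X_i|\le x\big)\le(16x/g)^{M/2}\quad\text{for }0<x\le g/16,
\end{equation}
where $g=c\lambda_j^22^{-j(p+q)}$ for a sufficiently small constant $c$. This proves the lemma. Indeed, $\tau\varphi_i\in\mathrm{BL}$ gives $|X_i|\le\Delta_t(h)/\tau\le2^j\Delta_t(h)$, and we take $x=g/(16e^2)$.

We use the following fact in both cases. If $b$ is uniform on $[0,1]^M$, $A$ is an invertible matrix and $z$ is a vector, then
\begin{equation}\label{eq:linear}
\bbP(|Ab+z|\le x)\le(2x)^M/|\det A|.
\end{equation}

\textbf{Step 2: many heavy values.}
Let $y_1,\dots,y_n$ be heavy, with witnesses $v_1,\dots,v_n$ in \eqref{eq:heavy}, and put $J_l=J(v_l)$. Let $\varphi_i$ equal $1$ within distance $4\tau$ of $y_i$, equal $0$ beyond distance $5\tau$, and be linear in between. Then $\sum_i\varphi_i\le1$. Condition on all the coefficients $a_I$, and define
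\[
\Pi_{il}=\frac1{\nu_0(\chi_{J_l})}\iint\varphi_i(h(w,v))\,(1+\xi(w))\,\chi_{J_l}(v)\,d\mu_0(w)\,d\nu_0(v).
\]
The entries are nonnegative, and each column sums to at most $2$. If $w$ lies in the set in \eqref{eq:heavy} for $(y_l,v_l)$ and $v\in J_l$, then $|h(w,v)-y_l|\le4\tau$. Hence $\Pi_{ll}\ge\kappa$.

Choose a subset $S\subseteq[n]$ of size $2M$ uniformly at random. Given $l\in S$, the expectation of $\sum_{i\in S\setminus\{l\}}\Pi_{il}$ is at most
\[
2\,\frac{2M-1}{n-1}\le\frac{4M}n\le\frac\kappa4.
\]
By Markov's inequality, this sum is at most $\kappa/2$ with probability at least $1/2$. So some $S$ contains $M$ indices $l$ with this property. Keep those $M$ indices. This selection depends only on the $a_I$, and taking the first admissible selection in a fixed order makes it measurable.

By Gershgorin's theorem applied to columns, every eigenvalue of the resulting $M\times M$ principal submatrix has modulus at least $\kappa/2$. Its determinant therefore has modulus at least $(\kappa/2)^M$. In particular its columns are distinct, so the selected cubes $J_l$ are distinct.

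Condition also on all $b_J$ other than the selected $b_{J_l}$. The selected $X_i$ are affine functions of the selected $b_{J_l}$, with matrix $\big(\Pi_{il}\lambda_j\nu_0(\chi_{J_l})\big)_{i,l}$. Its determinant has modulus at least $(c\kappa\lambda_j2^{-jq})^M$. This is at least $g^M$, by \eqref{eq:n}, $p\ge1$ and $\lambda_j\le1$. Now \eqref{eq:linear} gives the bound $(2x/g)^M$, which implies \eqref{eq:goal}.

\textbf{Step 3: many light values.}
We first select points, using auxiliary randomness. For $i\in[2M]$, draw $w_i$ uniformly from $B$ and $y_i$ uniformly from the light values, all independently. Put $v_i=v(w_i,y_i)$, so that $h(w_i,v_i)=y_i$. Call $i$ \emph{bad} if
\[
|h(w_k,v_l)-y_i|\le3\tau\quad\text{for some }(k,l)\ne(i,i).
\]
If $l\ne i$, then $y_i$ is independent of $(w_k,v_l)$, even when $k=i$. At most one value lies within $3\tau$ of a given number, so the inequality has probability at most $1/n$. If $l=i$ and $k\ne i$, then $w_k$ is independent of $(v_i,y_i)$. Since $y_i$ is light, the inequality has probability at most $1/(8M)$. Thus $i$ is bad with probability at most $4M^2/n+1/4\le1/2$.

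Fix an outcome with at least $M$ indices that are not bad, and relabel $M$ of them as $1,\dots,M$. Put $I_k=I(w_k)$ and $J_l=J(v_l)$. Let $\varphi_i$ equal $1$ within distance $\tau$ of $y_i$, equal $0$ beyond distance $2\tau$, and be linear in between. For all $i,k,l\in[M]$,
\begin{equation}\label{eq:diagonal}
\varphi_i\circ h=\mathbf 1\{k=l=i\}\quad\text{on }I_k\times J_l.
\end{equation}
In particular the $I_k$ are distinct, and so are the $J_l$.

Write $a_k=a_{I_k}$ and $b_l=b_{J_l}$, and condition on all other coefficients. By \eqref{eq:diagonal}, the only term of $X_i$ that involves both $a$ and $b$ is $g_ia_ib_i$, where $g_i=\lambda_j^2\mu_0(\chi_{I_i})\nu_0(\chi_{J_i})\ge g$. Hence
\[
X=\big(\diag(g_ia_i)+A\big)b+z(a),
\]
where $A$ is a fixed matrix and $z(a)$ does not depend on $b$.

The polynomial $F(a)=\det(\diag(g_ia_i)+A)$ is affine in each $a_i$, and its coefficient of $a_1\cdots a_M$ is $\prod_ig_i$. For real $u\ne0$ and $u'$,
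\[
\int_0^1|ua+u'|^{-1/2}\,da\le\sqrt8\,|u|^{-1/2}.
\]
Integrating out $a_M,\dots,a_1$ in turn gives $\E|F(a)|^{-1/2}\le(8/g)^{M/2}$. By \eqref{eq:linear} and $\min\{1,u\}\le\sqrt u$,
\[
\bbP(|X|\le x)\le\E\min\Big\{1,\frac{(2x)^M}{|F(a)|}\Big\}\le(2x)^{M/2}\,\E|F(a)|^{-1/2}\le(16x/g)^{M/2}.
\]
This is \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Entropy of smooth maps and of networks]\label{lem:entropy}
For integers $s,A\ge1$, let $\cT^s_A$ consist of the $C^s$ functions on $\cU$ whose derivatives of orders $0,\dots,s$ are bounded in modulus by $A(1+|u|)^A$. Then $\cT^s_A$ has exponent $\gamma$ for every $\gamma>(p+q)/s$. The networks with a fixed architecture and with parameters in $[-A,A]$ form a parametric class.
\end{lemma}

\begin{proof}
Both classes have a common Lipschitz constant on each compact set. Write $m=p+q$. We use the Kolmogorov--Tikhomirov bound \citep[Theorem~2.7.1]{vw}. On a bounded convex set $\Omega\subset\R^m$ with nonempty interior, the functions with all derivatives up to order $s$ bounded by $1$ can be covered by $\exp(C_{s,m}\vol(\Omega^1)\delta^{-m/s})$ uniform balls of radius $\delta$. Here $\Omega^1$ is the unit neighbourhood of $\Omega$.

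Fix $\eta>0$. Since $P_0$ has all moments, $P_0(|u|\ge\varrho)\le\delta/2$ for $\varrho=C_\eta\delta^{-\eta}\ge1$. Partition $\cT^s_A$ into parts of uniform diameter at most $\delta/2$ on $\Omega=\cU\cap\{|u|<\varrho\}$. Each part has $P_0(e_\cG)\le\delta$. Rescaling the bound above by $A(1+\varrho)^A$ gives
\[
\log N(\cT^s_A,\delta)\le C\varrho^{m+Am/s}\delta^{-m/s}.
\]
As $\eta$ is arbitrary, the first claim follows.

For networks $h_x$ with parameter vector $x$, induction over the layers gives $|h_x(u)-h_{x'}(u)|\le C|x-x'|(1+|u|)$. Dividing the parameter cube into cubes of side $c\delta$ proves the second claim.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take $K+1$ nonzero functions in $C_c^\infty(\cV)$ with disjoint supports. Some nonzero linear combination $g$ of them satisfies the $K$ equations $\nu_k(g)=0$.

Let $\rho$ be the density of $\mu$. Choose a bounded open box $Q\subseteq\cW$ on which $\rho$ has the stated regularity and is bounded above and away from zero. Choose a nonzero $b\in C_c^\infty(Q)$ with $b\ge0$. Write $w=(w_1,w')$, and on $Q$ put $F(w_1,w')=\int_{x_0}^{w_1}\rho(x,w')\,dx$, where $x_0$ lies in the first side of $Q$. Then $F$ is $C^s$ and $\partial_1F=\rho>0$.

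For small $\epsilon>0$, the equation
\[
F(G(w,v),w')=F(w)+\epsilon\,b(w)g(v)
\]
defines a $C^s$ function $G$ on $Q\times\cV$, by the implicit function theorem. It equals $w_1$ exactly where $b(w)g(v)=0$, and we extend it by $w_1$ to $\cU$. Differentiating in $w_1$ gives
\begin{equation}\label{eq:jac}
\rho(G(w,v),w')\,\partial_1G(w,v)=\rho(w)+\epsilon\,g(v)\,\partial_1b(w).
\end{equation}
So $\partial_1G>0$ for small $\epsilon$. Thus $(w,v)\mapsto(G(w,v),w',v)$ is a $C^s$ diffeomorphism of $\cU$ that is the identity outside a compact set. Let $T$ be its inverse. The map $\hat w(\cdot,v)$ is the identity if and only if $g(v)=0$, so $\hat w$ depends on $v$.

By \eqref{eq:jac} and a change of variables, $\hat w(W,v)$ has density $\rho+\epsilon g(v)\partial_1b$. Integrating against $\nu_k$ shows that $\widehat W^{(k)}\sim\mu$. Integration by parts gives $\E[\hat w_1(W,v)]=\E[W_1]-\epsilon g(v)\int b$. The last identity follows with $c=\epsilon\int b$.
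\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
It suffices to treat polynomials of degree at most a fixed bound. Write them as $h_x$, with coefficient vector $x\in\R^N$. Let $\Phi\subset C_c^\infty(\R)$ be countable and uniformly dense in $C_0(\R)$. Let $\pi_{x,v}$ be the law of $h_x(W,v)$, and put
\[
F_{x,\varphi}(v)=\pi_{x,v}(\varphi)-\int\pi_{x,v'}(\varphi)\,d\nu_1(v').
\]
This is bounded and continuous in $v$. If $h_x$ is invariant, then
\begin{equation}\label{eq:polyinv}
\nu_0\big((1+\zeta)F_{x,\varphi}\big)=0\qquad\text{for all }\varphi\in\Phi.
\end{equation}

Suppose $h_x$ depends on $v$. Then it has a nonzero part that is homogeneous of positive degree in $v$. So there is $v_*$ such that $t\mapsto h_x(w,tv_*)$ is a nonconstant polynomial for Lebesgue-almost every $w$. It follows that $\pi_{x,tv_*}\to0$ vaguely as $t\to\infty$. On a finite-dimensional space of finite signed measures, vague convergence implies convergence in total variation. Since the $\pi_{x,v}$ are probability measures, they span an infinite-dimensional space.

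As $\Phi$ separates finite signed measures, the functions $v\mapsto\pi_{x,v}(\varphi)$ with $\varphi\in\Phi$ span an infinite-dimensional space. So do the $F_{x,\varphi}$, which differ from them by constants. Choose $\varphi_0,\dots,\varphi_N\in\Phi$ with $F_{x,\varphi_i}$ linearly independent. A continuous function $F$ with $\nu_0(F\chi_J)=0$ for all dyadic $J$ is zero, since otherwise it has a strict sign on some cube. Hence there are distinct cubes $J_0,\dots,J_N$ such that
\[
A(x)=\big(\nu_0(F_{x,\varphi_i}\chi_{J_l})\big)_{0\le i,l\le N}
\]
is invertible.

There are countably many choices of the $\varphi_i$ and $J_l$. Fix one, and condition on all coefficients other than $b=(b_{J_0},\dots,b_{J_N})$. The $N+1$ corresponding equations \eqref{eq:polyinv} are affine in $b$, and their matrix is $A(x)$ with columns multiplied by positive amplitudes. By the moment assumption, their coefficients are Lipschitz in $x$. On the open set $\Omega=\{x:\det A(x)\ne0\}$ they therefore force $b=\Gamma(x)$, for a locally Lipschitz map $\Gamma:\Omega\to\R^{N+1}$. Since $\Omega\subseteq\R^N$, the image of $\Gamma$ is Lebesgue-null.

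The event that the equations have a solution $x\in\Omega$ is $\sigma$-compact in the product space of coefficients, hence measurable. By Fubini's theorem it has probability zero. A countable union completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Fix a window, with Lipschitz constant $L\ge1$, and take $c_0$ and $\delta_j$ from Lemma~\ref{lem:smallball}. For $0<\vartheta<1/(p+1)$, put
\[
\omega_j=2^{-j\vartheta},\qquad M_j=\big\lfloor(c_02^j\omega_j^{p+1})^{1/2}\big\rfloor.
\]
For large $j$, $M_j$ is of order $2^{j(1-\vartheta(p+1))/2}$. We choose $\vartheta$ so that
\begin{equation}\label{eq:budget}
\log N(\cF,\delta_j/64)+\log(1/\delta_j)=o(M_j).
\end{equation}
At order $r$ we have $\delta_j=c_1\varepsilon^22^{-j\beta}$, and we take $\vartheta=\alpha\beta$. The bound on $\alpha$ says exactly that $\beta\gamma<(1-\vartheta(p+1))/2$, which gives \eqref{eq:budget}. For a parametric class at infinite order, the left side of \eqref{eq:budget} is $O(j^2)$, so any $\vartheta$ in the range works.

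Partition $\cF$ into $N(\cF,\delta_j/64)$ parts as in Definition~\ref{def:entropy}. From each part that contains a function with $\osc>\omega_j$, select one such function. Take also a $(\delta_j/8)$-net of $[1,2]$ with at most $10/\delta_j$ points. These choices do not depend on the random coefficients. By Lemma~\ref{lem:smallball}, the probability that $\Delta_t(h')\le\delta_j$ for some selected $h'$ and some $t$ in the net is at most
\[
10\,\delta_j^{-1}N(\cF,\delta_j/64)\,e^{-M_j}.
\]
This is summable by \eqref{eq:budget}. By the Borel--Cantelli lemma, almost surely there is $j_0$ such that the event occurs for no $j\ge j_0$.

Let $j\ge j_0$, and let $h\in\cF$ have $\osc(h)>\omega_j$. Compare $h$ with the function selected from its part, and $t_*$ with the nearest net point. By \eqref{eq:compare}, $\Delta_{t_*}(h)\ge\delta_j-\delta_j/4-\delta_j/4$. Therefore
\begin{equation}\label{eq:key}
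\osc(h)>\omega_j\ \Longrightarrow\ \Delta(h)\ge\delta_j/8\qquad\text{for all }h\in\cF,\ j\ge j_0.
\end{equation}
If $\Delta(h)=0$, letting $j\to\infty$ gives $\osc(h)=0$. Countably many windows cover $\cU$. So almost surely every invariant $h\in\cF$ is locally constant in $v$, and hence constant in $v$ because $\cV$ is connected. This proves (i) and the claim about parametric classes.

For (ii), suppose $0<\Delta(h)<\delta_{j_0}/8$, and let $j\ge j_0$ be the largest index with $\Delta(h)<\delta_j/8$. By \eqref{eq:key},
\[
\osc(h)\le\omega_j=C\delta_{j+1}^\alpha\le C(8\Delta(h))^\alpha.
\]
If $\Delta(h)\ge\delta_{j_0}/8$, use $\osc(h)\le L\operatorname{diam}(R)$ and enlarge the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a), choose $\gamma$ with $(p+q)/s<\gamma<1/(2\beta)$. By Lemma~\ref{lem:entropy}, $\cT^s=\bigcup_A\cT^s_A$ is a countable union of classes of exponent $\gamma$. In case (b), $\cN$ is a countable union of parametric classes, and these have every positive exponent. By Theorem~\ref{thm:stable}, almost surely every invariant member of $\cC$ is a function of $w$ alone. This event does not refer to $f$ or $\men$. Applying it to $T_1,\dots,T_{\hat p}$ proves (i).

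For (ii), the first $\hat p$ rows of the invertible Jacobian of $T$ are $(\partial_w\psi,0)$. So $\partial_w\psi$ has rank $\hat p$ everywhere, and $\hat p\le p$. If $\hat p=p$, then $\psi$ is a local diffeomorphism and its fibres are discrete. For each $y$, the map $T$ sends $\psi^{-1}(y)\times\cV$ homeomorphically onto the convex set $T(\cU)\cap(\{y\}\times\R^q)$. Each nonempty fibre is therefore connected, and so is a single point. Thus $\psi$ is an injective local diffeomorphism.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:baire}]
Choose $r>k$ with $s>2(p+q)(2r+p+q+1)$. Let $\cF_A$ be the closure of $\cT^s_A$ under locally uniform convergence. It is compact by the Arzel\`a--Ascoli theorem. It has the same exponents as $\cT^s_A$, because taking the closure of a part $\cG$ does not change $e_\cG$. Cover $\cU$ by countably many open boxes with compact closure in $\cU$.

For each $A$, each such box and each rational $\omega>0$, let $\mathcal B$ be the set of $(x,y)$ for which some $h\in\cF_A$ with $\osc(h)\ge\omega$ is invariant. This set is closed. Indeed, along a convergent sequence in $\mathcal B$ the laws converge in total variation, and a subsequence of the witnesses $h$ converges locally uniformly. Both invariance and the bound on $\osc$ pass to the limit.

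The set $\mathcal B$ also has empty interior. Given $(x,y)$, apply Theorem~\ref{thm:stable}(i) with baselines proportional to $e^x\mu_0$ and $e^y\nu_0$. This changes $P_0$ by a bounded factor, so it preserves exponents. We find that $(x+\log(1+\xi),\,y+\log(1+\zeta))\notin\mathcal B$ almost surely, and this point is within $O(\varepsilon)$ of $(x,y)$.

By Baire's theorem, the complement of the union of the sets $\mathcal B$ is a dense $G_\delta$. Conclusion (i) holds there, and (ii) follows from (i) as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:V}]
We apply the identification result a second time, with the roles of $w$ and $v$ exchanged. Regard $\nu_2$ as the common law, and regard $\mu_0$ and $\mu$ as the laws of the shifting component in two auxiliary environments. This is an instance of Setting~\ref{set:main} with the same random coefficients, and the bound on $s$ is symmetric in $p$ and $q$. So almost surely every $h\in\cC$ that has the same law under $\mu_0\otimes\nu_2$ and $\mu\otimes\nu_2$ is a function of $v$ alone.

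Let $h=T_i$ with $i>p$. Since $\sigma(\widehat W)=\sigma(W)$, the variable $h(W,V)$ is independent of $W$ under $P_2$. For every bounded measurable $\varphi$,
\[
(\mu_0\otimes\nu_2)(\varphi\circ h)=\E_{P_2}\Big[\frac{d\mu_0}{d\mu}(W)\,\varphi(h(W,V))\Big]=P_2(\varphi\circ h).
\]
Hence $h$ is a function of $v$ alone, and $T(w,v)=(\psi(w),\tilde\psi(v))$. Both factors are injective with invertible Jacobians, because $T$ is.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We use the bracketing maximal inequality \citep[Corollary~19.35]{vdv}. For a class of functions bounded by $1$, the outer expectation of the largest deviation between empirical and true means is at most
\[
Cn^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon,
\]
where $N_{[\,]}$ is the $L^2$ bracketing number.

Apply this to $\{\varphi\circ h:\varphi\in\mathrm{BL},\,h\in\cF\}$ under $P_k$, noting that $P_k\le8P_0$. On a bounded interval containing the ranges of all $h\in\cF$, the class $\mathrm{BL}$ has a uniform $\epsilon$-net of size $e^{C/\epsilon}$. Partition $\cF$ at scale $\delta=\epsilon^2$, and pick $h_\cG$ in each part $\cG$. As $\varphi'$ ranges over the net, the brackets with endpoints $\varphi'\circ h_\cG\pm(\epsilon+2e_\cG)$ cover the class. They have $L^2(P_k)$ size at most $C\epsilon$, because $P_k(e_\cG^2)\le8\epsilon^2$.

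Thus $\log N_{[\,]}(\epsilon)\le C(\epsilon^{-1}+\epsilon^{-2\gamma})$, and the integral is finite since $\gamma<1$. It follows that $\sup_{h\in\cF}|\widehat\Delta(h)-\Delta(h)|=O_P(n^{-1/2})$. Theorem~\ref{thm:stable}(ii) now gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iv}]
For (i), $\sigma(\widehat W)=\sigma(W)$ gives $\widetilde D=\E[D\mid W]-\E[D]$. Hence $\E[\widetilde D\cE]=0$ and $\E[\widetilde DD^\top]=\Cov(\E[D\mid W])$. Multiply \eqref{eq:outcome} by $\widetilde D$ and take expectations.

For (ii), condition on the training sample and fix $v_0\in\cV$. For $i\le\hat p$ we have $\E[T_i(W,v_0)\cE]=0$, so
\[
|\E[T_i(W,V)\cE]|\le\osc(T_i)\,\E|\cE|.
\]
The class $\cF$ is uniformly bounded and $\cE$ is square integrable. By Chebyshev's inequality, $n^{-1}\sum_i\widehat W_i\cE_i$ is therefore within $O_P(n^{-1/2})$ of its conditional mean. When $\widehat\Gamma$ has rank $d$,
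\[
\hat\theta-\theta_0=\widehat\Gamma^+\frac1n\sum_i\widehat W_i\cE_i.
\]
The claim follows from Corollary~\ref{cor:rate} and $\alpha<1$.
\end{proof}

\end{document}
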